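\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tO}{\widetilde O}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Global Optimality in Mixed Effects Feature Selection]{Globally Optimal Selection of Fixed and Random Effects from a Nearly Minimal Number of Groups}
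\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selecting the fixed and random effects of a linear mixed-effects model by penalized likelihood is a nonconvex problem, and the algorithms in use are only known to reach stationary points. We prove that, for Gaussian designs with bounded signal-to-noise ratio, there is with high probability exactly one stationary point. The candidate features may vastly outnumber the observations, and the variances need no penalty. With uncorrelated features, $s$ of them active, and groups of size $n$, it suffices to have $(1+s/n)^2$ groups, up to logarithmic factors. No method can select the random effects from substantially fewer. The stationary point estimates each fixed effect and each variance almost as accurately as if all other parameters were known. For correlated features, uniqueness holds with about $n+s$ additional groups. As consequences, proximal gradient descent finds the global minimizer in polynomial time, and for uncorrelated features the MSR3 relaxation of an $\ell_0$ or $\ell_1$ penalty on the variances has a single critical point, which has the correct support. An example shows that spurious local minima appear when the signal-to-noise ratio is too large.
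\end{abstract}

\maketitle

\section{Introduction}

A linear mixed-effects (LME) model describes grouped data through fixed effects, which all groups share, and random effects, which vary between groups. The usual way to decide which features need which kind of effect is to add a sparsity regularizer to the marginal negative log-likelihood. This function is not convex in the variances of the random effects. As a result, the statistical theory and the algorithmic theory of the problem describe different estimators.

The statistical theory concerns points that an algorithm is not known to find. In fixed dimension, some local minimizer has oracle properties \cite{BKG,IZGG}. With many fixed effects and few random effects, the global minimizer obeys an oracle inequality \cite{SBG}. When both kinds of effects are numerous, Thompson, Wand and Wang \cite{TWW} bound the Kullback--Leibler error of the global minimizer over sparse parameters. Other methods avoid the likelihood by using a proxy covariance \cite{FL} or by matching moments \cite{BYZ,CWY,RMT}. In particular, Ramesh, Murthy and Tyagi \cite{RMT} show that about $(s/n)^2$ groups of size $n<s/2$ are necessary to identify $s$ random effects, and that a moment estimator attains this bound.

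The algorithmic theory concerns stationary points. Aravkin, Burke, Sholokhov and Zheng \cite{ABSZ} analyze MSR3, an extension of the SR3 relaxation \cite{SR3} to LME models that selects features accurately in experiments \cite{Practice}. They prove that global solutions of the relaxation approach global solutions of the original problem, and that the limit points of proximal gradient descent (PGD) are stationary. This leaves open whether the computed point is a global solution and whether it contains the right features. Their theory also needs a convex regularizer and a very large coupling parameter, whereas their experiments use a small one and do best with nonconvex regularizers.

This paper answers these questions for the random design from which those experiments are drawn, with the number of features allowed to be much larger than the number of observations. With an $\ell_1$ penalty on the fixed effects and no penalty on the variances, the objective has exactly one stationary point (Theorem \ref{thm:main}). For uncorrelated features this holds for a nearly minimal number of groups, and every coordinate of the stationary point has a nearly minimal error. When $s$ is at most of order $n$, polylogarithmically many groups suffice. Exact selection by the relaxed $\ell_0$ and $\ell_1$ problems follows (Theorem \ref{thm:relax}).

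Earlier results on the shape of the likelihood do not reach this regime. Zwiernik, Uhler and Richards \cite{ZUR} find a region of convexity when there are more identically distributed groups than observations per group. Our likelihood can be nonconvex at every point. Loh and Wainwright \cite{LW1,LW2} control all stationary points of regularized problems under restricted strong convexity, with a penalty on every coordinate. With no fixed effects and one design shared by all groups, the model is that of sparse Bayesian learning. There, uniqueness is known for noiseless data with orthogonal sources \cite{WR}, and finite-sample guarantees are known for global optimizers over sparse sets \cite{FHJC,KM}.

The proof builds on two known ideas. Sign constraints can replace a penalty, as in nonnegative least squares \cite{Mei,SH}. Leave-one-out arguments give coordinatewise control of an estimator \cite{EK,MWCC}. The main new step is a one-sided substitute for convexity: the gradient is strongly monotone between two sparse points as soon as \emph{one} of them has well-behaved residuals. We show that all stationary points are sparse, and we construct one with well-behaved residuals by continuation from the true parameter.

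Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:sparse} shows that all stationary points are accurate and sparse. Section \ref{sec:unique} contains the monotonicity argument and the coordinatewise bounds. Section \ref{sec:pgd} completes the proof and treats PGD, and Section \ref{sec:relax} treats the relaxation. Section \ref{sec:sharp} gives lower bounds. The concentration estimates are proved in Appendix \ref{adx:conc}.

\section{Models and Notation}\label{sec:model}

There are $m$ independent groups of sizes $n_i$, and we set $n:=\max_i n_i$ and $N:=\sum_i n_i$. Each of $q$ features may have a fixed effect, a random effect, or both:
\[
Y_i=Z_i(\beta^*+u_i)+\varepsilon_i,\qquad u_i\sim\NN(0,\Diag\gamma^*),\qquad \varepsilon_i\sim\NN(0,\sigma^2I).
\]
The rows of $Z_i\in\R^{n_i\times q}$ are independent $\NN(0,\Sigma)$ vectors with $\Sigma_{jj}=1$, and $Z_i,u_i,\varepsilon_i$ are independent. As in \cite{ABSZ}, the error variance is known and the variances are bounded by a number $\gmax$. The active set $S:=\supp\beta^*\cup\supp\gamma^*$ has at most $s\le q$ elements. We study
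\begin{equation}\label{eq:problem}
\min_{\beta\in\R^q,\ \gamma\in[0,\gmax]^q}\ \LL(\beta,\gamma)+\lambda\norm{\beta}_1,
\end{equation}
where, with $M_i:=\sigma^2I+Z_i\Diag(\gamma)Z_i^T$,
\[
\LL(\beta,\gamma):=\tfrac12\sum_{i=1}^m\big[(Y_i-Z_i\beta)^TM_i^{-1}(Y_i-Z_i\beta)+\ln\det M_i\big].
\]
A point is \emph{stationary} if it satisfies the KKT conditions. Fix $\kappa\ge2$ and put
\[
d:=3mnq,\qquad \ell:=\kappa\ln d,\qquad \alpha:=1+s/n .
\]

\noindent{\bf Basic Assumptions}
\begin{enumerate}
\item[(A)] $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $N\ge mn/\kappa$.
\item[(B)] $\norm{\beta^*}^2\le\kappa\sigma^2$, $\gamma^*\in[0,\gmax]^q$, and $\sigma^2\le(n+s)\gmax\le\kappa\sigma^2$.
\item[(C)] $m\ge\ell^{C_0}\alpha^2$.
\end{enumerate}

\begin{theorem}[Uniqueness and Accuracy]\label{thm:main}
There are absolute constants $C_0,C_1,C_2\ge1$ such that, under (A)--(C) and with $\lambda=\ell^{C_1}\sqrt{mn}/\sigma$, the following hold with probability at least $1-d^{-10}$.
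\begin{enumerate}
\item Every stationary point of \eqref{eq:problem} has at most $\ell^{C_2}(n+s)$ nonzero coordinates and satisfies
\[
\frac{n}{\sigma^2}\norm{\beta-\beta^*}^2+\frac{n^2}{\sigma^4}\norm{\gamma-\gamma^*}^2\le\ell^{C_2}\,\frac{n+s}{m}.
\]
\item If $\Sigma=I$, or if $m\ge\ell^{C_0}(n+s)$, then \eqref{eq:problem} has exactly one stationary point $(\hat\beta,\hat\gamma)$, its global minimizer. PGD in the variables \eqref{eq:scale}, started at $\beta=0$ and any feasible $\gamma$, comes within distance $\epsilon<1/2$ of it in $d^{C_2}\ln(1/\epsilon)$ iterations.
\item If $\Sigma=I$, then
\[
\norm{\hat\beta-\beta^*}_\infty\le\epsilon_\beta:=\frac{\ell^{C_2}\sigma}{\sqrt{mn}},\qquad
\norm{\hat\gamma-\gamma^*}_\infty\le\epsilon_\gamma:=\frac{\ell^{C_2}\sigma^2}{n\sqrt m}.
\]
\end{enumerate}
\end{theorem}

By (3), thresholding recovers both supports when the nonzero coefficients exceed $2\epsilon_\beta$ and $2\epsilon_\gamma$ in magnitude. Part (1) gives the same conclusion for correlated features and stronger signals, with no irrepresentability condition. Assumption (B) bounds the signal-to-noise ratio by $\kappa$, so larger effects are allowed at a polynomial cost in (C). Section \ref{sec:sharp} shows that some polynomial cost is unavoidable. We have not tried to make the exponents small.

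We work in the rescaled variables
\begin{equation}\label{eq:scale}
x=(b,t),\qquad b:=\sqrt n\,\beta/\sigma,\qquad t:=n\gamma/\sigma^2,\qquad y:=Y/\sigma,\qquad A_i:=Z_i/\sqrt n .
\end{equation}
The columns of $A_i$ are $a_{ij}$, and $A\in\R^{N\times q}$ stacks the $A_i$. The feasible set becomes $\CC:=\R^q\times[0,\tmax]^q$ with $1/\alpha\le\tmax\le\kappa/\alpha$. Let $V(t)$ be block diagonal with blocks $V_i(t):=A_i\Diag(t)A_i^T$, and set
\[
\Omega(t):=I+V(t),\qquad K(t):=\Omega(t)^{-1},\qquad v(x):=K(t)(y-Ab).
\]
Up to an additive constant, twice the objective in \eqref{eq:problem} is $F(x)+\lambda_0\norm b_1$, where $\lambda_0:=2\ell^{C_1}\sqrt m$ and
\[
F(x):=(y-Ab)^TK(t)(y-Ab)+\ln\det\Omega(t)\ \ge0 .
\]
For a direction $h=(h_b,h_t)$ write $V(h):=V(h_t)$ and
\[
J_xh:=Ah_b+V(h)v(x),\qquad \II(h):=\norm{Ah_b}^2+\norm{V(h)}_F^2,\qquad \norm h_+^2:=\norm h^2+(\mathbf 1^Th_t)^2/n .
\]
A star denotes evaluation at the true parameter $x^*$. The gradient is given by
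\begin{equation}\label{eq:grad}
\ip{\nabla F(x)}{h}=-2v^TAh_b+\tr(KV(h))-v^TV(h)v .
\end{equation}

The letter $C$ denotes absolute constants. We write $X\lesssim Y$ if $X\le\ell^CY$ with $C$ independent of $C_0$. We write $X=\tO(Y)$ if $|X|\lesssim Y$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The constant $C_0$ is chosen last. By (C), a quantity that is $\tO(\alpha/\sqrt m)$ is then smaller than any prescribed power of $1/\ell$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $d^Ce^{-(\ln d)^3}$. Any $d^C$ such events hold simultaneously w.o.p., and we work on all of them without further comment.

Finally, $\norm\zeta_{(k)}:=\max_{|T|\le k}\norm{\zeta_T}$. If the coordinates of $h$ are sorted by magnitude and cut into blocks $h^1,h^2,\dots$ of size $k$, then
\begin{equation}\label{eq:blocks}
\sum_r\norm{h^r}\le\norm h+\norm h_1/\sqrt k,\qquad \sum_r\norm{h^r}_\infty\le\norm h_\infty+\norm h_1/k .
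\end{equation}

\section{The Accuracy and Sparsity of Stationary Points}\label{sec:sparse}

\subsection{An identity for the gradient}

\begin{lemma}[Two-Point Identity]\label{lem:identity}
Let $x,x'\in\CC$ and $h=x-x'$, and let primes denote evaluation at $x'$. Then $v-v'=-KJ_{x'}h$ and
\[
\ip{\nabla F(x)-\nabla F(x')}{h}=\norm{\Omega'^{1/2}KJ_{x'}h}^2+\Big[\norm{K^{1/2}J_{x'}h}^2-\norm{K^{1/2}V(h)K'^{1/2}}_F^2\Big].
\]
\end{lemma}
\begin{proof}
Put $w=J_{x'}h$. Then $\Omega(v-v')=-Ah_b-V(h)v'=-w$. Substitute $v=v'-Kw$ and $K-K'=-KV(h)K'$ in \eqref{eq:grad}. The left side becomes
\[
2w^TKw-w^TKV(h)Kw-\tr(KV(h)K'V(h)),
\]
and $KV(h)K=K-K\Omega'K$.
\end{proof}

In particular, the second derivative of $F$ along $h$ is $2\norm{K^{1/2}J_xh}^2-\norm{K^{1/2}V(h)K^{1/2}}_F^2$, as in \cite{ABSZ}. If $q>N$ and $n\ge2$, the linear map $V$ almost surely has rank greater than $N$. Hence at every $x$ there is an $h$ with $J_xh=0$ and $V(h)\ne0$, so $F$ is nowhere locally convex. The identity is useful nevertheless, because the data enter its right side only through the residual $v'$ at the second point.

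\subsection{Preliminary estimates}
Lemmas \ref{lem:design}, \ref{lem:fluct} and \ref{lem:gap} are proved in Appendix \ref{adx:conc}.

\begin{lemma}[The Design]\label{lem:design}
W.o.p., the following hold for all $i$, $T$ and $h$.
\begin{enumerate}
\item[(a)] $\norm{A_{i,T}}^2\lesssim1+|T|/n$, \ $\norm{V(h)}\lesssim\norm{h_t}_\infty+\norm{h_t}_1/n$, \ and $\norm{A_ih_b}\lesssim\norm{h_b}+\norm{h_b}_1/\sqrt n$.
\item[(b)] $\E\,\II(h)\asymp m\norm h_+^2$ and $|\II(h)-\E\,\II(h)|\lesssim\sqrt m\,(\norm h^2+\norm h_1^2/n)$.
\item[(c)] $\norm{y_i}+\norm{y_i-A_ib^*}\lesssim\sqrt n$ and $\norm{\nabla F(x^*)}_\infty\lesssim\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A Bound on the Total Variance]\label{lem:total}
There is a nonrandom $\rho_0$ with $2\kappa n\le\rho_0\lesssim n$ such that, w.o.p., $\ip{\nabla F(x)}{x}\ge N/2$ for all $x\in\CC$ with $\norm t_1\ge\rho_0$.
\end{lemma}
\begin{proof}
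Set $H(t):=\tr K(t)+y^TK(t)y$. By \eqref{eq:grad},
\[
\ip{\nabla F(x)}{x}=N-H(t)+\norm v^2+b^TA^TKAb\ge N-H(t).
\]
Let $k=\lceil\ell^C(n+s)\rceil$ and $\rho_0=k\tmax$. The function $H$ is convex and decreasing in $t$. It therefore suffices to prove $H\le N/2$ at the points $\tmax\mathbf 1_T$ with $|T|=k$, which are the vertices of $\{t\in[0,\tmax]^q:\norm t_1=\rho_0\}$.

For fixed $T$ and $i$, the inequality $A_{i,T}A_{i,T}^T\succeq kI/(4\kappa n)$ fails with probability at most $e^{-k/32}$, by the standard bound on the least singular value of a Gaussian matrix. The probability that it fails in $g$ groups for some $T$ is at most $q^km^ge^{-kg/32}$. So w.o.p.\ it fails in at most $C\ln d$ groups for every $T$. In the other groups $K_i\preceq4\kappa(n+s)I/k$. Hence $H\lesssim n+mn(n+s)/k$, which gives $H\le N/2$ when $C$ and $C_0$ are large.
\end{proof}

Set $\TT:=\{t\in[0,\tmax]^q:\norm t_1\le\rho_0\}$. Then $\norm{t^*}_1\le\kappa n$, and $\norm{\Omega(t)}\lesssim1$ on $\TT$ by Lemma \ref{lem:design}(a). For a matrix $B$ define
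\[
E_B(h):=\norm{BJ_*h}^2-\norm{BAh_b}^2-\norm{BV(h)K_*^{1/2}}_F^2 .
\]

\begin{lemma}[Uniform Fluctuation Bounds]\label{lem:fluct}
W.o.p., the following hold for all $h$, with $K=K(t^*+h_t)$.
\begin{enumerate}
\item[(a)] If $t^*+h_t\in\TT$ and $B\in\{I,K^{1/2}\}$, then
\[
|E_B(h)|\lesssim n+\sqrt n\norm{V(h)}_F+\sqrt{mn}\norm{h_b}+\sqrt m\norm{h_b}_1 .
\]
\item[(b)] If $h$ is $k$-sparse with $n\le k\le n\sqrt m$, then $|E_B(h)|\lesssim(k/n)\sqrt m\norm h_+^2$ for $B\in\{I,K_*^{1/2}\}$. The same holds for $B=K^{1/2}$ if $h_t\in\TT-\TT$, $\norm{h_t}\ge1/d$ and $\Omega(t^*+h_t)\succeq I/2$.
\item[(c)] If $t^*+h_t\in\TT$, then
\[
\big|\norm{v(x^*+h)}^2-\tr(K\Omega_*K)\big|\lesssim n\sqrt m+\norm{Ah_b}^2+\sqrt{mn}\norm{h_b}+\sqrt m\norm{h_b}_1 .
\]
\end{enumerate}
\end{lemma}

The next lemma says that the lowest scores of the inactive features are not nearly tied. This is what makes the unpenalized variances sparse.

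\begin{lemma}[A Gap in the Scores]\label{lem:gap}
Let $g_j:=\partial_{t_j}F(x^*)$, and let $k\ge\ell^4$ be an integer with $4k<|S^c|$. W.o.p.\ there are $z\in\R$ and $\Delta\gtrsim\sqrt m$ such that at least $2k$ indices $j\notin S$ have $g_j\le z$, and at most $Ck$ have $g_j\le z+\Delta$.
\end{lemma}

\subsection{Nearly stationary points}
We shall need several perturbations of \eqref{eq:problem}. Let
\[
\BB:=\{b:\norm{b-b^*}_\infty\le1,\ \norm{b-b^*}_1\le n\},
\]
and let $\XX$ be either $\R^q\times\TT$ or $\BB\times\TT$, with normal cone $N_\XX$. Call $x\in\XX$ \emph{nearly stationary} if
\begin{equation}\label{eq:near}
\zeta\in\nabla F(x)+(\lambda_0\partial\norm b_1,\ \varphi)+\nu\,\partial\norm{x-x^*}_1+N_\XX(x)
\end{equation}
for some $\nu\ge0$, some $\zeta$ with $\norm\zeta_\infty\le m^{1/4}$, and some $\varphi$ with $0\le\varphi_j\le\min\{mt_j,2\sqrt m\}$.

\begin{lemma}[Accuracy and Sparsity]\label{lem:sparse}
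If $C_1$ is large enough, there is a nonrandom $k_0$ with $2(n+s)\le k_0\lesssim n+s$ for which the following holds w.o.p. Every nearly stationary point $x$ is $k_0$-sparse, and $\delta=x-x^*$ satisfies
\begin{equation}\label{eq:acc}
m\norm\delta_+^2+\II(\delta)+\norm{J_*\delta}^2\lesssim n+s,\qquad \norm\delta_1\lesssim(n+s)/\sqrt m .
\end{equation}
In particular $\norm\delta_1<n$, so the $\ell_1$ constraints in $\BB$ and $\TT$ are inactive at $x$.
\end{lemma}
\begin{proof}
\emph{Accuracy.} Take the inner product of \eqref{eq:near} with $\delta$. The last two terms contribute nonnegative amounts. The penalty on $b$ contributes at least $\lambda_0(\norm{\delta_b}_1-2\sqrt s\norm{\delta_b})$. The vectors $\zeta$, $\varphi$ and $\nabla F(x^*)$ contribute $\tO(\sqrt m\norm\delta_1)$. By Lemma \ref{lem:identity} and the bound on $\Omega$,
\[
\ip{\nabla F(x)-\nabla F(x^*)}{\delta}\ge\ell^{-C}\norm{J_*\delta}^2+E_{K^{1/2}}(\delta),\qquad
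\norm{J_*\delta}^2\ge\ell^{-C}\II(\delta)+E_I(\delta).
\]
Lemma \ref{lem:fluct}(a) now gives, with constants independent of $C_1$,
\[
\II(\delta)+\norm{J_*\delta}^2+\lambda_0\norm{\delta_b}_1\lesssim n+\sqrt{n\,\II(\delta)}+(\sqrt{mn}+\lambda_0\sqrt s)\norm{\delta_b}+\sqrt m\norm\delta_1 .
\]
Fix $C_1$ so that the left side absorbs $\sqrt m\norm{\delta_b}_1$, and so that $\lambda_0\ge\norm{\nabla F(x^*)}_\infty+3\sqrt m$. Since $\delta_t\ge0$ off $S$,
\[
\norm{\delta_t}_1\le|\mathbf 1^T\delta_t|+2\sqrt s\norm{\delta_t}\le3\sqrt{n+s}\,\norm\delta_+ .
\]
Therefore
\[
\II(\delta)+\norm{J_*\delta}^2+\sqrt m\norm\delta_1\lesssim n+\sqrt{m(n+s)}\,\norm\delta_+ .
\]
It follows that $\sqrt m\norm\delta_1^2/n\lesssim n+\alpha\sqrt m\norm\delta_+^2$. By Lemma \ref{lem:design}(b) and (C), $m\norm\delta_+^2\lesssim\II(\delta)+n$. Combining this with the last display proves \eqref{eq:acc}. Note also that $\norm{v-v_*}^2\le\norm{J_*\delta}^2\lesssim n+s$.

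\emph{Sparsity of $b$.} Let $k=\lceil\ell^{C_3}(n+s)\rceil$. By (C) we may assume $2k\le n\sqrt m$, and the implied constants below do not depend on $C_3$. If $j\notin S$ and $b_j\ne0$, then $|\partial_{b_j}F(x)|\ge\lambda_0-m^{1/4}$. Hence the $j$th entry of $A^T(v-v_*)$ has magnitude at least $\sqrt m$. If $T$ is a set of $k$ such indices, Lemma \ref{lem:design}(b) gives
\[
km\le\norm{A_T}^2\norm{v-v_*}^2\lesssim m(n+s),
\]
which is false for large $C_3$.

\emph{Sparsity of $t$.} At most $\norm\delta_1/\tmax\le k$ indices $j\notin S$ have $t_j=\tmax$. Suppose that more than $(C+4)k$ indices $j\notin S$ have $t_j>0$, with $C$ as in Lemma \ref{lem:gap}. That lemma then gives disjoint sets $T,T'\subset S^c$ of size $k$ with
\[
t_j>0,\ \ g_j>z+\Delta\quad(j\in T),\qquad t_j<\tmax,\ \ g_j\le z\quad(j\in T').
\]
Put $h=(0,\mathbf 1_T-\mathbf 1_{T'})$, so that $\ip{\nabla F(x^*)}{h}\gtrsim k\sqrt m$. By \eqref{eq:near}, $\partial_{t_j}F(x)\le-\nu+m^{1/4}$ on $T$ and $\partial_{t_j}F(x)\ge-\nu-mt_j-m^{1/4}$ on $T'$. Thus
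\[
\ip{\nabla F(x)}{h}\le2km^{1/4}+m\norm\delta_1 .
\]
Since $\norm h_+^2=2k$, Lemmas \ref{lem:design} and \ref{lem:fluct}(b) give $\norm{V(h)}_F+\norm{V(h)v_*}\lesssim\sqrt{mk}$ and $\norm{V(h)}\lesssim\sqrt m$. By \eqref{eq:grad},
\[
|\ip{\nabla F(x)-\nabla F(x^*)}{h}|\le\norm{V(\delta)}_F\norm{V(h)}_F+2\norm{v-v_*}\norm{V(h)v_*}+\norm{V(h)}\norm{v-v_*}^2 .
\]
Together these bounds give $k\sqrt m\lesssim km^{1/4}+\sqrt{(n+s)mk}+(n+s)\sqrt m$. Hence $k\lesssim n+s$, which is false for large $C_3$.
\end{proof}

\section{The Uniqueness of the Stationary Point}\label{sec:unique}

To cover the relaxation in Section \ref{sec:relax}, we allow a weak convex penalty on the variances. Fix nonrandom continuous nondecreasing functions $\psi_j$ on $\R_+$ with
\begin{equation}\label{eq:psi}
0\le\psi_j(r)\le\min\{mr,2\sqrt m\}.
\end{equation}
No constant below depends on them, and Theorem \ref{thm:main} is the case $\psi_j=0$. Define
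\[
\Phi_\nu(x):=F(x)+\lambda_0\norm b_1+\sum_j\int_0^{t_j}\psi_j(r)\,dr+\nu\norm{x-x^*}_1 .
\]
An element of $\partial\Phi_\nu(x)+N_\XX(x)$ is called a \emph{KKT residual} of $x$. The term involving $x^*$ is only a device of the proof.

\subsection{Monotonicity at regular points}
Let $\theta=\ell^{-C_4}$. Call a $k_0$-sparse point $x'\in\R^q\times\TT$ \emph{regular} if
\begin{equation}\label{eq:regular}
\norm{V(t'-t^*)}\le\theta\quad\text{and}\quad\norm{V(h)(v(x')-v_*)}\le\theta\sqrt m\norm h_+\ \text{ for all $2k_0$-sparse }h .
\end{equation}
The point $x^*$ is regular.

\begin{lemma}[One-Sided Strong Monotonicity]\label{lem:mono}
If $C_4$ is large enough, the following holds w.o.p. Let $x'$ be regular, let $x\in\R^q\times\TT$ be $k_0$-sparse, and put $h=x-x'$. Then
\begin{equation}\label{eq:mono}
\ip{\nabla F(x)-\nabla F(x')}{h}\gtrsim m\norm h_+^2,\qquad \norm{J_{x'}h}+\norm{V(h)}_F\lesssim\sqrt m\norm h_+ .
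\end{equation}
If $x'$ is also stationary for $\Phi_\nu$ on $\XX$, then every $x\in\XX$ having a KKT residual $\zeta$ with $\norm\zeta_\infty\le m^{1/4}$ satisfies
\begin{equation}\label{eq:stab}
m\norm{x-x'}_+\lesssim\norm\zeta_{(2k_0)} .
\end{equation}
\end{lemma}
\begin{proof}
Since $k_0/n\lesssim\alpha$, Lemmas \ref{lem:design}(b) and \ref{lem:fluct}(b) give $\II(h)\asymp\norm{J_*h}^2\asymp m\norm h_+^2$. By \eqref{eq:regular}, the same is true of $\norm{J_{x'}h}^2$ when $\theta$ is small. This proves the second bound in \eqref{eq:mono}. It also shows that the first term in Lemma \ref{lem:identity} is $\gtrsim m\norm h_+^2$.

It remains to bound the bracket in Lemma \ref{lem:identity}. If $\norm{h_t}\ge1/d$, let $B=K(t^*+h_t)^{1/2}$, and note that $\Omega(t^*+h_t)=\Omega(t)-V(t'-t^*)\succeq I/2$. Otherwise let $B=K_*^{1/2}$. In both cases $\norm{K(t)-B^2}\le2\theta$, and also $\norm{K(t')-K_*}\le\theta$. Replacing $(K(t),K(t'),J_{x'})$ by $(B^2,K_*,J_*)$ therefore changes the bracket by $\tO(\theta m\norm h_+^2)$. After this replacement the bracket is at least $E_B(h)=\tO(\alpha\sqrt m\norm h_+^2)$. Both errors are negligible when $C_4$ and $C_0$ are large, which proves \eqref{eq:mono}.

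In the last statement, $x$ is nearly stationary, hence $k_0$-sparse. As $\Phi_\nu-F$ is convex,
\[
\ip{\nabla F(x)-\nabla F(x')}{h}\le\ip\zeta h\le\norm\zeta_{(2k_0)}\norm h. \qedhere
\]
\end{proof}

Uniqueness thus reduces to finding one regular stationary point. When $m\gg n+s$, regularity follows from \eqref{eq:acc}. For fewer groups the error $\norm\delta$ need not be small, and a finer argument is required. For the rest of this section, $\Sigma=I$.

\subsection{Deleting one feature from one group}
Fix $(i,j)$ and write $a=a_{ij}$. For $x\in\BB\times\TT$, let $c:=\sqrt n\,u_{ij}/\sigma+b_j^*-b_j$ be the coefficient of $a$ in $y_i-A_ib$. Define
\[
K^\circ:=\Big(I+\sum_{l\ne j}t_la_{il}a_{il}^T\Big)^{-1},\qquad v^\circ:=K^\circ(y_i-A_ib-ca),
\]
\[
\Pi:=(P,Q,P_2,Q_2):=\big(a^TK^\circ a,\ a^Tv^\circ,\ \norm{K^\circ a}^2/n,\ a^TK^\circ v^\circ/n\big).
\]
The quantities $K^\circ$ and $v^\circ$ involve neither $(a,u_{ij})$ nor the pair $x_j=(b_j,t_j)$. On $\BB\times\TT$ we have $|c|\lesssim1$ and, by Lemma \ref{lem:design}, $\norm{v^\circ}\lesssim\sqrt n$. The Sherman--Morrison formula gives
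\begin{equation}\label{eq:SM}
K_i=K^\circ-\varkappa K^\circ aa^TK^\circ,\quad v_i=v^\circ+\omega K^\circ a,\qquad \varkappa:=\frac{t_j}{1+t_jP},\quad\omega:=\frac{c-t_jQ}{1+t_jP}.
\end{equation}
In particular,
\begin{equation}\label{eq:own}
a^TK_ia=\frac P{1+t_jP},\qquad a^Tv_i=\frac{cP+Q}{1+t_jP}.
\end{equation}

Let $D_{ij}(x,x'):=\norm{K^\circ(x)-K^\circ(x')}_F+\norm{v^\circ(x)-v^\circ(x')}$. Put $h=x-x'$ and $V^\circ=V_i(h)-h_{t,j}aa^T$. As in Lemma \ref{lem:identity}, and by \eqref{eq:SM},
\[
v^\circ(x)-v^\circ(x')=-K^\circ(x)\big[(J_{x'}h)_i-(h_{b,j}+h_{t,j}\,a^Tv_i(x'))a-\omega(x')V^\circ K^\circ(x')a\big].
\]
Consequently
\begin{equation}\label{eq:compare}
D_{ij}(x,x')\lesssim(1+|Q(x')|)\big(\norm{V_i(h)}_F+\norm{(J_{x'}h)_i}+\norm{h_j}\big).
\end{equation}

Let $\nu$ range over the grid of multiples of $d^{-10}$ in $[0,m]$. Let $x^{ij}$ be a measurably chosen minimizer over $\BB\times\TT$ of the function obtained from $\Phi_\nu$ by setting $a_{ij}=0$, both in the design and in the response. Then $x^{ij}$ is a function of data independent of $a\sim\NN(0,I/n)$. Gaussian tail bounds for linear and quadratic forms show that w.o.p., for all $i,j,\nu$ and for $x\in\{x^{ij},x^*\}$,
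\begin{equation}\label{eq:indep}
|Q(x)|\lesssim1,\qquad \max_{l\ne j}|a_{il}^TK^\circ(x)a|\lesssim\frac1{\sqrt n},\qquad \norm{\Pi(x^{ij})-\Pi(x^*)}\lesssim\frac{D_{ij}(x^{ij},x^*)}{\sqrt n}.
\end{equation}
For $P$ this uses $|\tr M|\le\sqrt n\norm M_F$. For $P_2$ and $Q_2$ the last bound follows directly from the factor $1/n$.

\begin{lemma}[Regularity Improves Itself]\label{lem:loo}
W.o.p., the following holds for every $\nu$ in the grid and every regular stationary point $x'$ of $\Phi_\nu$ on $\BB\times\TT$. There are numbers $e_i\ge\sqrt{\alpha/m}$ with $\sum_ie_i^2\lesssim\alpha$ such that, for all $i$ and $j$,
\begin{gather}
\norm{x^{ij}-x'}_+\lesssim\sqrt\alpha/m,\qquad |Q(x')|+|a_{ij}^Tv_i(x')|\lesssim1,\label{eq:loo1}\\
D_{ij}(x^{ij},x^*)\lesssim\sqrt n\,e_i,\qquad\norm{\Pi(x')-\Pi(x^*)}\lesssim e_i,\qquad\norm{x'-x^*}_\infty\lesssim\sqrt{\alpha/m}.\label{eq:loo2}
\end{gather}
Moreover, $x'$ satisfies \eqref{eq:regular} with $\theta/2$ in place of $\theta$.
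\end{lemma}
\begin{proof}
The point $x^{ij}$ has a KKT residual $\zeta$ for $\Phi_\nu$, namely the change in $\nabla F$ caused by restoring $a$. By \eqref{eq:own}, $\norm{\zeta_j}\lesssim1$. For $l\ne j$ put $r_l=a_{il}^TK^\circ a$. By \eqref{eq:SM},
\[
\zeta_{b,l}=-2\omega r_l,\qquad\zeta_{t,l}=-(\varkappa+\omega^2)r_l^2-2\omega r_l\,a_{il}^Tv^\circ .
\]
By \eqref{eq:indep} and Lemma \ref{lem:design}(a), $\norm\zeta_\infty\lesssim1$ and $\norm\zeta_{(2k_0)}^2\lesssim k_0/n\lesssim\alpha$. The first bound in \eqref{eq:loo1} now follows from \eqref{eq:stab}. Then \eqref{eq:mono} and \eqref{eq:compare} give
\[
D_{ij}(x^{ij},x')\lesssim(1+|Q(x')|)\sqrt{\alpha/m}.
\]
Since $|Q(x')|\lesssim1+D_{ij}(x^{ij},x')$, we obtain $|Q(x')|\lesssim1$. With \eqref{eq:own} this proves \eqref{eq:loo1}, and it shows that $D_{ij}(x^{ij},x')\lesssim\sqrt{\alpha/m}$.

Let $\delta=x'-x^*$ and
\[
e_i:=\big(\norm{V_i(\delta)}_F+\norm{(J_*\delta)_i}\big)/\sqrt n+\sqrt{\alpha/m}.
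\]
By \eqref{eq:acc}, $\sum_ie_i^2\lesssim\alpha$ and $\norm\delta\lesssim\sqrt{n\alpha/m}$. So \eqref{eq:compare} gives $D_{ij}(x',x^*)\lesssim\sqrt n\,e_i$. The first two bounds in \eqref{eq:loo2} follow from the triangle inequality and \eqref{eq:indep}.

Let $x^\flat$ be $x^*$ with its $j$th pair replaced by $x_j'$, so that $\Pi(x^\flat)=\Pi(x^*)$. By \eqref{eq:own}, the gradient in the $j$th pair satisfies
\[
\norm{\nabla_jF(x')-\nabla_jF(x^\flat)}\lesssim\sum_ie_i\lesssim\sqrt{\alpha m}.
\]
Since the $\ell_1$ constraints are inactive, stationarity gives $\ip{\nabla_jF(x')}{\delta_j}\lesssim\sqrt m\norm{\delta_j}$. Apply \eqref{eq:mono} to $x^\flat$ and the regular point $x^*$:
\[
m\norm{\delta_j}^2\lesssim\ip{\nabla_jF(x^\flat)-\nabla_jF(x^*)}{\delta_j}\lesssim\sqrt{\alpha m}\norm{\delta_j}.
\]
This completes \eqref{eq:loo2}.

Finally, Lemma \ref{lem:design}(a) and \eqref{eq:acc} give $\norm{V(\delta)}\lesssim\alpha/\sqrt m$. By \eqref{eq:own} and \eqref{eq:loo2}, $|a_{ij}^T(v_i(x')-v_i(x^*))|\lesssim e_i$. For $2k_0$-sparse $h$, Lemma \ref{lem:design}(a) then gives
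\[
\norm{V(h)(v(x')-v_*)}^2\lesssim\alpha\sum_jh_{t,j}^2\sum_ie_i^2\lesssim\alpha^2\norm h^2 .
\]
So \eqref{eq:regular} holds with $\tO(\alpha/\sqrt m)\le\theta/2$ in place of $\theta$.
\end{proof}

\subsection{Continuation from the true parameter}

\begin{lemma}[Existence of a Regular Stationary Point]\label{lem:exist}
W.o.p., $\Phi_0$ has a regular stationary point $\hat x$ on $\BB\times\TT$. This point is also stationary on $\R^q\times\TT$ and on $\CC$.
\end{lemma}
\begin{proof}
For $\nu=m$ the point $x^*$ is stationary, because $\norm{\nabla F(x^*)}_\infty+\lambda_0+2\sqrt m\le m$. Suppose that $x'$ is a regular stationary point at a grid value $\nu>0$, and let $x$ minimize $\Phi_{\nu-d^{-10}}$ over $\BB\times\TT$. Then $x$ has a KKT residual for $\Phi_\nu$ with $\norm\zeta_\infty\le d^{-10}$. By Lemma \ref{lem:sparse} it is $k_0$-sparse, and by Lemmas \ref{lem:identity} and \ref{lem:mono},
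\[
\norm{V(t-t')}_F+\norm{v(x)-v(x')}\lesssim d^{-9}.
\]
By Lemma \ref{lem:loo}, $x'$ satisfies \eqref{eq:regular} with $\theta/2$. Hence $x$ is regular. Induction down the grid produces $\hat x$ at $\nu=0$. By \eqref{eq:acc} and \eqref{eq:loo2}, $\hat b$ is interior to $\BB$ and $\norm{\hat t}_1<\rho_0$, which proves the last claim.
\end{proof}

\subsection{The coordinatewise error}
The last bound in \eqref{eq:loo2} is too large by a factor $\sqrt\alpha$. To remove it we exploit cancellation between groups. The first step is a moment version of the stability argument of \cite{BE}.

\begin{lemma}[Optimal Coordinatewise Error]\label{lem:sup}
With probability at least $1-d^{-11}$, $\norm{\hat x-x^*}_\infty\lesssim1/\sqrt m$.
\end{lemma}
\begin{proof}
Fix $j$, take $\nu=0$, and put $\delta=\hat x-x^*$. For each group define
\[
\chi_i^b:=Q,\qquad\chi_i^t:=P-Q^2-(\tr K^\circ-\norm{v^\circ}^2)/n .
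\]
For fixed $x$, both have mean zero with respect to $a_{ij}$.

\emph{Step 1: cancellation.} Let $\chi$ be $\chi^b$ or $\chi^t$. We claim that $X:=\sum_i[\chi_i(\hat x)-\chi_i(x^*)]=\tO(\sqrt m)$. Put
\[
\xi_i:=\chi_i(x^{ij})-\chi_i(x^*),\qquad X_i:=\sum_{i'\ne i}[\chi_{i'}(x^{ij})-\chi_{i'}(x^*)].
\]
Then $X_i$ does not involve $a_{ij}$, and $\xi_i$ has mean zero given all the other data.

By \eqref{eq:indep} and \eqref{eq:loo2}, $|\xi_i|\lesssim e_i$. Let $h=x^{ij}-\hat x$, which is $2k_0$-sparse. By \eqref{eq:loo1} and \eqref{eq:compare}, for every group $i'$,
\[
|\chi_{i'}(x^{ij})-\chi_{i'}(\hat x)|\lesssim\norm{V_{i'}(h)}_F+\norm{(J_{\hat x}h)_{i'}}+\norm h .
\]
We have $(J_{\hat x}h)_{i'}=\sum_la_{i'l}\,(h_{b,l}+h_{t,l}\,a_{i'l}^Tv_{i'}(\hat x))$. So by Lemma \ref{lem:design}(a) and \eqref{eq:loo1}, the right side is $\lesssim\sqrt\alpha\norm h\lesssim\alpha/m$. By \eqref{eq:mono} and Cauchy--Schwarz, its sum over $i'$ is $\lesssim m\norm h_+\lesssim\sqrt\alpha$. Thus, w.o.p.,
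\[
\Big|X-\sum_i\xi_i\Big|\lesssim\alpha,\qquad\max_i|X-X_i|\le\ell^C\sqrt\alpha,\qquad\sum_i|\xi_i|\lesssim\sqrt{\alpha m}.
\]
Let $p=2\lceil10\ln d\rceil$. Since $\E[\xi_iX_i^{p-1}]=0$,
\begin{align*}
\E X^p&=\E\Big[\Big(X-\sum_i\xi_i\Big)X^{p-1}\Big]+\sum_i\E\big[\xi_i(X^{p-1}-X_i^{p-1})\big]\\
&\lesssim\alpha\,\E|X|^{p-1}+\alpha\sqrt m\;\E(|X|+\ell^C\sqrt\alpha)^{p-2}+1 .
\end{align*}
The final $1$ covers the exceptional event. Indeed, $X$, $X_i$ and $\xi_i$ are dominated by polynomials of bounded degree in the Gaussian data, so their $L^{2p}$ norms are at most $d^C$. Let $U=(\E X^p)^{1/p}$. Either $U\le p\,\ell^C\sqrt\alpha$, or the display gives $U^2\lesssim\alpha U+\alpha\sqrt m$. In both cases $U\lesssim\sqrt m$. By Markov's inequality, $|X|\le3U$ with probability at least $1-d^{-20}$. We take a union bound over $j$ and $\chi$.

\emph{Step 2: expansion of the gradient.} Let $\mu(x):=(\tr K-\norm v^2)/n$, which does not depend on $j$. By \eqref{eq:SM},
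\[
\partial_{b_j}F=-2\sum_i(\chi_i^b+f_i^b),\qquad\partial_{t_j}F=\mu+\sum_i(\chi_i^t+f_i^t),
\]
where $f^b:=\omega P$ and $f^t:=-(\varkappa+\omega^2)(P^2-P_2)-2\omega(PQ-Q_2)$.

These are smooth functions of $(c,t_j,\Pi)$ for $t_j,P\ge0$. Their first and second derivatives are $\tO(1)$ when the arguments are, and they vanish when $c=t_j=0$. At both $\hat x$ and $x^*$ we have $|c|+t_j\lesssim\alpha^{-1/2}$. So on the segment joining the two arguments, $\nabla_\Pi f=\tO(\alpha^{-1/2})$, and $\nabla_{(c,t_j)}f$ differs from its value at $(0,0,\Pi(x^*))$ by $\tO(\alpha^{-1/2}+e_i)$. As $\norm{\delta_j}\lesssim\min\{e_i,\alpha^{-1/2}\}$, we obtain, with coefficients evaluated at $x^*$,
\begin{align*}
f_i^b(\hat x)-f_i^b(x^*)&=-P\,\delta_{b,j}-PQ\,\delta_{t,j}+\tO(e_i/\sqrt\alpha),\\
f_i^t(\hat x)-f_i^t(x^*)&=2(PQ-Q_2)\,\delta_{b,j}+\big[2Q(PQ-Q_2)-(P^2-P_2)\big]\delta_{t,j}+\tO(e_i/\sqrt\alpha).
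\end{align*}
The error terms sum to $\tO(\sqrt m)$.

The four coefficients are independent across groups and are $\tO(1)$ w.o.p. By truncation and Hoeffding's inequality, their sums are within $\tO(\sqrt m)$ of their means. Given the design, $v^\circ(x^*)\sim\NN(0,K^\circ)$. Hence $PQ$ and $Q_2$ have mean zero, and the bracket has mean
\[
\E[P^2-P_2]=\E\big[(\tr K^\circ)^2+\norm{K^\circ}_F^2\big]/n^2\gtrsim n_i^2/n^2 .
\]
Also $\E P\gtrsim n_i/n$, and $\mu(x^*)=\tO(\sqrt m)$ by Lemma \ref{lem:fluct}(c). Using (A), Step 1 and Lemma \ref{lem:design}(c), we find $H_j^b,H_j^t\gtrsim m$ such that
\[
\partial_{b_j}F(\hat x)=H_j^b\,\delta_{b,j}+\tO(\sqrt m),\qquad\partial_{t_j}F(\hat x)=\mu(\hat x)+H_j^t\,\delta_{t,j}+\tO(\sqrt m).
\]
Since $|\partial_{b_j}F(\hat x)|\le\lambda_0$, the bound on $\delta_b$ follows.

\emph{Step 3: the common term.} By the KKT conditions, there is $\Delta_0\lesssim\sqrt m$ such that
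\[
H_j^t|\delta_{t,j}|\le\Delta_0-\sign(\delta_{t,j})\,\mu(\hat x)\qquad\text{whenever }\delta_{t,j}\ne0 .
\]
It remains to show that $\mu(\hat x)=\tO(\sqrt m)$. Lemma \ref{lem:fluct}(c) and \eqref{eq:acc} give
\[
\mu(\hat x)=\tr(KV(\delta)K)/n+\tO(\sqrt m).
\]
If $\mu(\hat x)>\Delta_0$, then no $\delta_{t,j}$ is positive. Hence $V(\delta)\preceq0$, and so $\mu(\hat x)\lesssim\sqrt m$. The case $\mu(\hat x)<-\Delta_0$ is symmetric.
\end{proof}

\section{Convergence of the PGD Algorithm and Proof of Theorem \ref{thm:main}}\label{sec:pgd}

We prove the statements about stationary points for $\Phi_0$ with any $\psi$ satisfying \eqref{eq:psi}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x\in\CC$ and $\zeta\in\partial\Phi_0(x)+N_\CC(x)$ with $\norm\zeta\le d^{-2}$. If $\norm t_1\ge\rho_0$, then Lemma \ref{lem:total} gives
\[
N/2+\lambda_0\norm b_1\le\ip\zeta x\le d^{-2}(\norm b_1+\kappa q),
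\]
which is false. So $\norm t_1<\rho_0$, and $x$ is nearly stationary on $\R^q\times\TT$. Part (1) now follows from Lemma \ref{lem:sparse}.

If $\Sigma=I$, let $\hat x$ be the point from Lemma \ref{lem:exist}. Otherwise suppose $m\ge\ell^{C_0}(n+s)$, and let $\hat x$ minimize the coercive function $\Phi_0$ on $\CC$. By \eqref{eq:acc} and Lemma \ref{lem:design}(a), for $2k_0$-sparse $h$,
\[
\norm{V(\hat t-t^*)}\lesssim\frac{\sqrt{n+s}+\alpha}{\sqrt m},\qquad\norm{V(h)}\norm{v(\hat x)-v_*}\lesssim(\sqrt{n+s}+\alpha)\norm h .
\]
Thus $\hat x$ is regular in both cases, and \eqref{eq:stab} gives
\begin{equation}\label{eq:EB}
m\norm{x-\hat x}\lesssim\norm\zeta\qquad\text{whenever }\norm\zeta\le d^{-2}.
\end{equation}
Taking $\zeta=0$ proves uniqueness, and Lemma \ref{lem:sup} gives part (3).

The rate for PGD follows from \eqref{eq:EB} by the error bound argument of Luo and Tseng \cite{LT}. Take $\psi=0$ and $x^0=(0,t^0)$. Then $\Phi_0(x^0)\le d^C$, so the level set of $x^0$ lies in a ball of radius $d^C$. On the intersection of $\CC$ with twice this ball, the first two derivatives of $F$ are at most $d^C$. With a stepsize $1/M$, where $M$ is a large power of $d$, the iterates therefore stay in the level set, and \cite[Chapter 10]{Beck}
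\[
\Phi_0(x^k)-\Phi_0(x^{k+1})\ge\tfrac M2\norm{x^{k+1}-x^k}^2\ge\norm{\zeta^{k+1}}^2/(8M)
\]
for some $\zeta^{k+1}\in\partial\Phi_0(x^{k+1})+N_\CC(x^{k+1})$. On the level set, $\norm{x-\hat x}\le d^C\norm\zeta$ for every such $\zeta$. This is \eqref{eq:EB} when $\norm\zeta\le d^{-2}$, and it follows from the diameter bound otherwise. Hence
\[
\Phi_0(x)-\Phi_0(\hat x)\le\ip\zeta{x-\hat x}+\tfrac M2\norm{x-\hat x}^2\le d^C\norm\zeta^2 .
\]
So the optimality gap shrinks by a factor $1-d^{-C}$ at each iteration. Since $\norm{x^{k+1}-\hat x}^2$ is at most $d^C$ times the gap at $x^k$, part (2) follows.
\end{proof}

\section{Feature Selection by Relaxation}\label{sec:relax}

We now apply the relaxation of \cite{ABSZ,Practice} to a regularizer on the variances, with the barrier parameter set to zero and the penalty on $\beta$ left unrelaxed:
\begin{equation}\label{eq:relax}
\min_{\beta,\ \gamma\in[0,\gmax]^q,\ \tilde\gamma\ge0}\ \LL(\beta,\gamma)+\lambda\norm\beta_1+\frac\eta2\norm{\gamma-\tilde\gamma}^2+R(\tilde\gamma).
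\end{equation}
Here $R=\eta\tau\norm\cdot_1$ or $R=\frac12\eta\tau^2\norm\cdot_0$, so that minimizing in $\tilde\gamma$ is soft or hard thresholding at level $\tau$. Call $(\beta,\gamma,\tilde\gamma)$ \emph{critical} if $(\beta,\gamma)$ is stationary given $\tilde\gamma$, and $\tilde\gamma$ is a minimizer given $\gamma$. These are the fixed points of the alternation on which MSR3 is based.

\begin{theorem}[Exact Selection]\label{thm:relax}
Let the assumptions of Theorem \ref{thm:main} hold with $\Sigma=I$. Suppose that $\tau\ge2\epsilon_\gamma$, that $0<\eta\tau\le n\sqrt m/\sigma^2$, and that every nonzero $\gamma_j^*$ is at least $3\tau$. For either choice of $R$, with probability at least $1-d^{-10}$, problem \eqref{eq:relax} has exactly one critical point. This point is the global minimizer, it obeys the bounds in Theorem \ref{thm:main}(3), and $\supp\tilde\gamma=\supp\gamma^*$.
\end{theorem}
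\begin{proof}
In the variables \eqref{eq:scale}, the parameters become $\eta'=2\eta\sigma^4/n^2$ and $\tau'=n\tau/\sigma^2$. They satisfy $\eta'\tau'\le2\sqrt m$ and $\eta'\le m\ell^{-C_2}$. A global minimizer exists and is critical.

For the $\ell_1$ regularizer, critical points correspond to stationary points of $\Phi_0$ with $\psi_j(r)=\eta'\min\{r,\tau'\}$. Section \ref{sec:pgd} gives a unique such point $\hat x$, and
\begin{equation}\label{eq:sep}
\hat t_j\le\tau'/2\ \text{ if }t_j^*=0,\qquad\hat t_j\ge2\tau'\ \text{ if }t_j^*>0 .
\end{equation}
Thresholding therefore returns the correct support.

For the $\ell_0$ regularizer, keep this $\psi_j$ when $t_j^*=0$ and take $\psi_j=0$ otherwise. The resulting point $\hat x$ is regular and satisfies \eqref{eq:sep}. It therefore defines a critical point with the correct support. Put $\hat\varphi_j=\psi_j(\hat t_j)$.

Let $(x,\tilde t)$ be any critical point, and put $\varphi=\eta'(t-\tilde t)$ and $h=x-\hat x$. For each $j$, either $t_j\le\tau'$ and $\varphi_j=\eta't_j$, or $t_j\ge\tau'$ and $\varphi_j=0$. As in Section \ref{sec:pgd}, $x$ is nearly stationary, hence $k_0$-sparse. If $t_j$ and $\hat t_j$ fall in the same case, then $(\hat\varphi_j-\varphi_j)h_{t,j}\le0$. If they do not, then \eqref{eq:sep} gives $|\hat\varphi_j-\varphi_j|\le\eta'|h_{t,j}|$. By \eqref{eq:mono} and the two sets of KKT conditions,
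\[
m\norm h^2\lesssim\ip{\nabla F(x)-\nabla F(\hat x)}{h}\le\ip{\hat\varphi-\varphi}{h_t}\le m\ell^{-C_2}\norm h^2 .
\]
Taking $C_2$ large enough forces $h=0$.
\end{proof}

The theory in \cite{ABSZ} requires $\eta>m\max_i\norm{Z_i}^4/(2\sigma^4)$, which is of order $m(n+q)^2/\sigma^4$ and makes the inner problem convex. Theorem \ref{thm:relax} covers small $\eta$ and shows that weak coupling has an advantage of its own. The unrelaxed $\ell_0$ problem always has a local minimizer with $\gamma=0$, however strong the random effects are. The weakly coupled problem has no false critical point.

\section{Sharpness of the Results}\label{sec:sharp}

A standard two-point argument shows that (C) and Theorem \ref{thm:main}(3) are optimal up to powers of $\ell$. Suppose all parameters but one are known. The Kullback--Leibler divergence between $\beta_j=\epsilon$ and $\beta_j=0$ is at most $N\epsilon^2/(2\sigma^2)$. Let $z_{ij}$ be the $j$th column of $Z_i$. The divergence between $\gamma_j=\epsilon$ and $\gamma_j=0$ is $\frac12\sum_i\E[r_i-\ln(1+r_i)]$ with $0\le r_i\le\epsilon\norm{z_{ij}}^2/\sigma^2$, and so it is at most $3mn^2\epsilon^2/(4\sigma^4)$.

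By Pinsker's inequality, every test for a fixed effect of size $\sigma/\sqrt{mn}$, or for a variance of size $\sigma^2/(2n\sqrt m)$, errs with probability at least $1/4$ under one of the two hypotheses. If $m\le\alpha^2/(4\kappa^2)$, this applies to every variance permitted by (B).

The dependence on $\kappa$ has a different cause. Reducing the noise makes estimation easier, but it can create spurious minima.

\begin{theorem}[Spurious Minima at Low Noise]\label{thm:spurious}
There is $c>0$ with the following property. Let $n_i=3$, $\Sigma=I$, $\beta^*=0$, $\gamma^*=(1,1,0,\dots,0)$, $\gmax=1$, $\sigma=q^{-4/3}$ and $4\le m\le q^c$, so that (A) and (B) hold with $s=2$ and $\kappa=5q^{8/3}$. With probability tending to one as $q\to\infty$, problem \eqref{eq:problem} has a non-global local minimizer with $\gamma_1=\gamma_2=0$.
\end{theorem}
\begin{proof}
Call a quantity \emph{moderate} if it is at most $q^{Cc}$. With probability tending to one, all $\norm{z_{ij}}$ and $\norm{Y_i}$ are moderate.

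For $j\ge3$, the projections of the $z_{1j}$ on the plane $Y_1^\perp$ have independent uniform directions modulo $\pi$. Call a triple $T$ of such indices \emph{close} if the last two directions are within $q^{-7/5}$ of the first. The expected number of close triples has order $q^{1/5}$. By rotation invariance, two triples sharing at most one index are close independently. Pairs sharing two indices contribute $O(q^{4-21/5})$ to the variance. So the number of close triples is asymptotic to its mean, in probability.

For a close triple, let $w$ be a unit normal to $Y_1$ and to the first of its columns. Then $|w^Tz_{1j}|\le q^{-7/5+Cc}$ for $j\in T$. Given that $T$ is close, each of the following fails with probability $o(1)$:
\begin{enumerate}
\item[(i)] $|w^Tz_{1j}|\ge q^{-11/10}$ for all $j\notin T$;
\item[(ii)] the projection of $Z_{1,T}$ on $w^\perp$ has a right inverse of moderate norm;
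\item[(iii)] $\norm{Z_{i,T}^{-1}}$ is moderate for $i\ge2$, and the entries of $Z_{2,T}^{-1}Y_2$ have moderate reciprocals.
\end{enumerate}
Indeed, closeness restricts only two differences of angles, and these are independent of the remaining randomness. By Markov's inequality, with probability tending to one some close triple satisfies (i)--(iii). Fix such a $T$.

Let $\gamma$ minimize $\LL(0,\cdot)$ over the feasible vectors supported in $T$. By (ii), $Y_1$ is within $\sigma$ of a moderate linear combination of the columns of $Z_{1,T}$. With (iii), this shows that $\LL(0,\mathbf 1_T)$ is moderate. Since $\ln\det M_i\ge3\ln\sigma^2$, the term $Y_2^TM_2^{-1}Y_2$ is moderate at $\gamma$. If $r_j^T$ is the row of $Z_{2,T}^{-1}$ indexed by $j\in T$, then
\[
Y_2^TM_2^{-1}Y_2\ge\frac{(r_j^TY_2)^2}{\gamma_j+\sigma^2\norm{r_j}^2}.
\]
So $1/\gamma_j$ is moderate for $j\in T$, and $\norm{M_i^{-1}}$ is moderate for $i\ge2$.

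Block inversion with respect to $w^\perp\oplus\R w$ gives $M_1^{-1}=G+\tilde w\tilde w^T/\varsigma$. Here $\norm G$ is moderate, $\norm{\tilde w-w}\le q^{-7/5+Cc}$, and the Schur complement $\varsigma$ lies in $[\sigma^2,2\sigma^2]$. In particular $\tilde w^TY_1=o(\sigma)$. For $j\notin T$, (i) gives
\[
2\,\partial_{\gamma_j}\LL(0,\gamma)\ge\frac{(\tilde w^Tz_{1j})^2}{\varsigma}\Big(1-\frac{2(\tilde w^TY_1)^2}{\varsigma}\Big)-q^{Cc}\ge\frac{q^{7/15}}{16}-q^{Cc}>0 .
\]
Also $\norm{\nabla_\beta\LL(0,\gamma)}_\infty\le q^{8/3+Cc}<\lambda$. These strict inequalities persist nearby, so $(0,\gamma)$ is a local minimizer. It is not global, because
\[
2\LL(0,\gamma)\ge-(8+Ccm)\ln q,\qquad 2\LL(0,\gamma^*)\le-(8/3-Cc)\,m\ln q
\]
with probability tending to one, and $m\ge4$.
\end{proof}

Uniqueness therefore requires at least a fixed power of $\kappa$ groups. We do not know the best exponent. We also do not know whether the extra $n+s$ groups are needed when the features are correlated.

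\appendix

\section{Concentration Estimates (Lemmas \ref{lem:design}, \ref{lem:fluct} and \ref{lem:gap})}\label{adx:conc}

The standard inequalities used here can be found in \cite{Ver}. When Hoeffding's inequality is applied to terms that are bounded only w.o.p., we truncate first. The terms have second moments at most $d^C$, so truncation has a negligible effect on their means.

\begin{proof}[Proof of Lemma \ref{lem:design}]
The first bound in (a) is the Gaussian operator norm bound with a union bound over $T$. The other two follow from \eqref{eq:blocks} with $k=n$.

For (b), we have $\norm{V(h)}_F^2=\sum_{j,l}h_{t,j}h_{t,l}\sum_i(a_{ij}^Ta_{il})^2$ and
\[
\E(a_{ij}^Ta_{il})^2=\big[(n_i^2+n_i)\Sigma_{jl}^2+n_i\big]/n^2,\qquad\E A^TA=(N/n)\Sigma .
\]
By Schur's inequalities, the Hadamard product $\Sigma\circ\Sigma$ has its spectrum in $[1/\kappa,\kappa]$. With (A), this gives $\E\,\II(h)\asymp m\norm h_+^2$.

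W.o.p.\ $(a_{ij}^Ta_{il})^2\lesssim\Sigma_{jl}^2+1/n$. By Hoeffding's inequality, the sum over $i$ deviates from its mean by $\tO(\sqrt m(\Sigma_{jl}^2+1/n))$. Summing against $|h_{t,j}h_{t,l}|$ gives the required bound for $\norm{V(h)}_F^2$. The sample covariance bound and a union bound show that every principal submatrix of $A^TA-\E A^TA$ of order at most $2n$ has norm $\tO(\sqrt m)$. With \eqref{eq:blocks}, this gives the bound for $\norm{Ah_b}^2$.

For (c), note that $A_ib^*$ has independent Gaussian entries of variance at most $\kappa^2$. Given $A$, the vector $y-Ab^*$ is $\NN(0,\Omega_*)$, and $\norm{\Omega_*}\lesssim1$. Also $a_{ij}^Tv_i(x^*)$ is centered Gaussian with variance $a_{ij}^TK_i(t^*)a_{ij}\lesssim1$. So each coordinate of $\nabla F(x^*)$ is a sum of $m$ independent centered subexponential terms of scale $\tO(1)$, and Bernstein's inequality applies.
\end{proof}

Now condition on a design satisfying Lemma \ref{lem:design}(a) and (b), and write $y-Ab^*=\Omega_*^{1/2}\xi$ with $\xi\sim\NN(0,I_N)$. Let $\mathsf N(\cdot,\epsilon)$ denote covering numbers in operator norm.

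We use \cite[Theorem 3.1]{KMR} in the following form. Let $\mathcal G$ be a set of matrices with Frobenius norms at most $\rho$. Suppose that their operator norms and the integral $\int_0^\infty\sqrt{\ln\mathsf N(\mathcal G,\epsilon)}\,d\epsilon$ are at most $w$. Then for $r\ge1$, with probability at least $1-2e^{-r}$,
\begin{equation}\label{eq:KMR}
\sup_{G\in\mathcal G}\big|\norm{G\xi}^2-\norm G_F^2\big|\le Cr\,w(w+\rho).
\end{equation}

\begin{lemma}[Two Suprema]\label{lem:suprema}
Let $\mathcal V\subset V(\R^q)$ satisfy $\ln\mathsf N(\mathcal V,\epsilon)\lesssim w^2/\epsilon^2$ for all $\epsilon>0$. Let $\mathcal G$ be a set of block diagonal matrices that is the image of $\mathcal V$ under a map that is $\tO(1)$-Lipschitz in operator norm. Suppose that $\norm G\lesssim w$ and $\norm G_F\lesssim\rho$ on $\mathcal G$, and let $n\le k\le n\sqrt m$. Then w.o.p., for all $G\in\mathcal G$,
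\[
\big|\norm{G\xi}^2-\norm G_F^2\big|\lesssim w(w+\rho),\qquad\norm{A^TG\xi}_{(k)}\lesssim\rho\sqrt{k/n}+w\sqrt m .
\]
\end{lemma}
\begin{proof}
The set $\mathcal V$ has diameter $\tO(w)$. Use the assumed entropy bound for $\epsilon\ge w/d$, and the volume bound in dimension $q$ for smaller $\epsilon$. The entropy integral of $\mathcal G$ is then $\tO(w)$, and the first claim is \eqref{eq:KMR}.

Let $G$ be a fixed block diagonal matrix. Over any $T$ with $|T|\le k$, the variances of the entries of $A^TG\xi$ sum to $\sum_i\norm{G_i^TA_{i,T}}_F^2\lesssim(k/n)\norm G_F^2$. The largest standardized entry has expectation $\tO(1)$, so
\[
\E\norm{A^TG\xi}_{(k)}\lesssim\sqrt{k/n}\,\norm G_F .
\]
By Lemma \ref{lem:design}(b), this seminorm is $\tO(\sqrt m\norm G)$-Lipschitz in $\xi$. Now chain along nets of $\mathcal G$ at $C\ln d$ dyadic scales, down to $\epsilon=w/d$. The links at scale $\epsilon$ have Frobenius norm $\tO(\rho)$ and operator norm $\tO(\epsilon)$, and the logarithm of their number is $\tO(w^2/\epsilon^2)$. By Gaussian concentration, each scale contributes $\tO(\rho\sqrt{k/n}+w\sqrt m)$. The remainder is $\tO(\sqrt m\,w\norm\xi/d)$.
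\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fluct}]
We first bound two entropies. For $t\in\TT$, use Maurey's sampling method. Draw $r$ independent indices, choosing $j$ with probability $t_j/\rho_0$ and nothing with the remaining probability, and average the matrices $\rho_0V(\mathbf 1_{\{j\}})$. The mean is $V(t)$. Each summand has norm $\tO(n/r)$, and the matrix variance is $\preceq\tO(n/r)V(t)$. By the matrix Bernstein inequality, one of the at most $(q+1)^r$ outcomes is within $\tO(\sqrt{n/r}+n/r)$ of $V(t)$. Since $V(\TT)$ has diameter $\tO(1)$, it satisfies the entropy condition of Lemma \ref{lem:suprema} with $w=\sqrt n$.

Next let $h_t$ be $k$-sparse with $\norm{(0,h_t)}_+\le r$. Round its entries toward zero to multiples of $\epsilon$. There are at most $(2q+1)^{r^2/\epsilon^2}$ outcomes, and $V(h_t)$ changes by $\tO(\epsilon k/n)$. So these matrices satisfy the entropy condition with $w=rk/n$. By Lemma \ref{lem:design}, their operator norms are $\tO(w)$ and their Frobenius norms are $\tO(r\sqrt m)$.

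With $G=BV(h)K_*^{1/2}$,
\[
E_B(h)=\big(\norm{G\xi}^2-\norm G_F^2\big)+2\ip{A^TBG\xi}{h_b}.
\]
By \eqref{eq:blocks}, the inner product is at most $\norm{A^TBG\xi}_{(k)}(\norm{h_b}+\norm{h_b}_1/\sqrt k)$ in magnitude. Both $G$ and $BG$ are $\tO(1)$-Lipschitz functions of $V(h)$. This is clear when $B$ is fixed. When $B=K^{1/2}$, it holds because $\norm{V(h)}\lesssim1$ and $\Omega\mapsto\Omega^{-1/2}$ is Lipschitz on $\{\Omega\succeq I/2\}$.

For (a), apply Lemma \ref{lem:suprema} with $w=\sqrt n$ and $k=n$ to the sets $\{\norm{V(h)}_F\le\rho\}$, for dyadic $\rho$ between $1$ and $\tO(\sqrt{mn})$.

For (b), apply it with $w=rk/n$ and $\rho=r\sqrt m$, for dyadic $r$ between $1/d$ and $d^C$. When $B$ is fixed, both terms of $E_B$ are homogeneous in $h_t$, so the bound extends to all scales.

For (c), write $v(x^*+h)=K\Omega_*^{1/2}\xi-KAh_b$. Apply the lemma to $K\Omega_*^{1/2}$ and $K^2\Omega_*^{1/2}$ with $w=\sqrt n$, $k=n$ and $\rho=\sqrt{mn}$.
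\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
We use the following form of Cram\'er's theorem \cite[Lemma 2.3]{SS}. Let $\mathsf G$ be the standard normal distribution function. Suppose that $X$ has mean $0$, variance $1$, and $r$th cumulant at most $r!/D^{r-2}$ in magnitude for all $r\ge3$, where $D\ge C$. Then
\[
\mathbb P(X\le-z)=\mathsf G(-z)\exp\big(O((1+z^3)/D)\big)\qquad\text{for }0\le z\le D/C .
\]

We have $g_j=\sum_ia_{ij}^TW_ia_{ij}$, where $W_i=K_i-v_iv_i^T$ is evaluated at $x^*$. W.o.p.\ $\norm{W_i}_F\lesssim n$, and $\E[\norm{W_i}_F^2\mid A]\ge(\tr K_i)^2\gtrsim n_i^2$. By Hoeffding's inequality, w.o.p.\ $\sum_i\norm{W_i}_F^2\gtrsim mn^2$.

Since $\Sigma\succeq I/\kappa$, for $j\notin S$ we may write $a_{ij}=a_{ij}'+w_{ij}/\sqrt{\kappa n}$. Here the $w_{ij}$ are independent standard Gaussian vectors, independent of the $a'_{ij}$, the active columns and $y$. Condition on everything except the $w_{ij}$. The $g_j$ with $j\notin S$ are then independent. Each is a Gaussian polynomial $w^TMw+f_j^Tw+\text{const}$, where $M$ has blocks $W_i/(\kappa n)$. Its variance is $\varsigma_j^2=2\norm M_F^2+\norm{f_j}^2\gtrsim m$. Its $r$th cumulant is
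\[
2^{r-1}(r-1)!\,\tr M^r+2^{r-3}r!\,f_j^TM^{r-2}f_j,
\]
which is at most $r!\,(2\norm M)^{r-2}\varsigma_j^2$ in magnitude. As $\norm M\lesssim1$, Cram\'er's theorem applies with $D\gtrsim\sqrt m$.

Let $z_0=C\sqrt{\ln d}$. By the above, the distribution function of the standardized $g_j$ is within a factor $4$ of $\mathsf G$ on $[-z_0,\infty)$. On this interval $\mathsf G(z+1/z_0)\le C\,\mathsf G(z)$, and also $4\mathsf G(1-z_0)\le1/d$. Put $\Delta=\min_j\varsigma_j/z_0$. The conditional distribution functions $G_j$ of the $g_j$ therefore satisfy
\[
G_j(z+\Delta)\le C\,G_j(z)+1/d\qquad\text{for all }z\in\R .
\]
They are continuous, so we may choose $z$ with $\sum_{j\notin S}G_j(z)=4k$. Then $\sum_{j\notin S}G_j(z+\Delta)\le Ck$, and Chernoff's bound gives both claims.
\end{proof}

\end{document}
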